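\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}
\usepackage[margin=1.25in]{geometry}
\newtheorem{assm}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}
\title{Policy Polarization under News Aggregation:\\
A Short Proof of the Hu--Li--Segal Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hu, Li, and Segal characterize the symmetric equilibria of an election in
which an attention-maximizing infomediary supplies news about a binary state
to three types of inattentive voters. This paper gives a short,
self-contained proof of their main theorem, for broadcast news and for
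conditionally independent personalized news, under their assumptions on
preferences, attention costs, and participation. Among the signals that voters
accept, those that draw the most attention are exactly those of greatest value
to the consumer who values them least. This fact replaces the duality and
concavification arguments of the original proof, and it yields a bound on
beliefs that removes the need to classify candidates' deviations. The proof
does not require a differentiable attention cost, and it shows that the most
polarized equilibrium platforms lie beyond all voters' bliss points.
\end{abstract}

\section{Introduction}\label{sec_intro}

Whether personalized news pulls political platforms apart is a much debated
question. Hu, Li, and Segal (2022; hereinafter, HLS) address it with a model
in which two office-motivated candidates compete for voters who find news
costly to read. This paper gives a simpler proof of their main theorem
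(Theorem 3 in HLS).

In the model, left-leaning, centrist, and right-leaning voters learn about a
binary valence state from an infomediary that maximizes their attention. Each
type of voter has a \emph{policy latitude}, which measures how hard it is to
win that type over after unfavorable news. Suppose that the attention cost is
strictly convex and symmetric, that some signal is strictly worth consuming for
everyone while full revelation is worth consuming for no one, and that a
broadcaster prefers to serve all types. The theorem says that the symmetric
equilibrium policies then fill the interval from zero to the latitude of a
\emph{disciplining} type. Centrists discipline if news is broadcast or if they
are a strict majority. Otherwise, with conditionally independent personalized
news, the type with the smallest latitude does.

HLS solve the infomediary's problem by Lagrangian methods. They prove strong
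duality twice, once for each form of news, using concavification, the maximum
theorem, and the envelope theorem, and they argue uniqueness separately in each
case. They then classify candidates' deviations in four steps, showing among
other things that an outward move which gains one wing loses the other.
Finally, they assemble the equilibrium set from pieces of ``attraction-proof''
sets.

The proof given here rests on one observation: over the signals that a market
segment accepts, attention and the gross value of information have the same
maximizers (Lemma~\ref{lem_value}). The observation is used twice. First, it
implies that no other signal can deliver an optimal signal's value at a lower
attention cost. Jensen's inequality then shows that the optimal signal is
binary, and uniqueness follows (Lemma~\ref{lem_binary}). Second, it implies
that a personalized signal is at least as valuable as any acceptable broadcast
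signal. This bounds beliefs away from the prior and gives an exact test: a type
can be won over after unfavorable news if and only if the platform exceeds its
latitude (Lemma~\ref{lem_threshold}). The theorem follows by counting votes,
and gains on one wing never have to be weighed against losses on the other.

The only outside tools are Jensen's inequality and the weak compactness of the
set of probability distributions on $[-1,1]$. No result of HLS is assumed.

Section~\ref{sec_model} recalls the model, and Section~\ref{sec_analysis}
states the three lemmas and the theorem. Section~\ref{sec_extension} treats
the many-type version in HLS's online appendix, under the additional
assumptions made there. Section~\ref{sec_literature} credits earlier work, and
Section~\ref{sec_conclusion} concludes. The whole proof of the main theorem is
in Appendix~\ref{sec_proof}.

\section{Baseline model}\label{sec_model}

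The model is that of HLS, with signals written as distributions of posterior
means. Throughout, $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$.

\subsection{Setup}

Candidates $L$ and $R$ choose policies $a_L,a_R\in\mathbb{R}$ to maximize
their chances of winning a majority vote, with a tied election decided by a
fair coin. Voters have types $k\in\cK=\{-1,0,1\}$, with population shares
$q(k)>0$ and $q(1)=q(-1)$. Type $k$ has bliss point $kt$, where $t>0$, and
policy utility $u(a,k)=-|kt-a|$. A valence state $\omega$ equals $-1$ or $1$
with equal probability. Voting is expressive: a type $k$ voter whose posterior
mean of $\omega$ is $x$ votes for $R$ if $u(a_R,k)-u(a_L,k)+x$ is positive,
and for $L$ if it is negative.

An infomediary offers one finite signal to each \emph{market segment}. Under
the \emph{broadcast} technology $\cS=b$, the only segment is $\cK$. Under the
\emph{personalized} technology $\cS=p$, each type is a segment. Consumers in a
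segment see the same realization, and realizations are independent across
segments conditional on $\omega$.

A signal is identified with the distribution of its posterior mean $X$, which
lies in $[-1,1]$ and satisfies $\E X=0$. Every finitely supported distribution
of this kind comes from a signal, namely
\begin{equation}\label{eqn_bayes}
\Pr(X=x\mid\omega)=(1+\omega x)\Pr(X=x).
\end{equation}
Full revelation is $X=\omega$. Consuming $X$ takes attention $I(X)=\E h(X)$
and costs the voter $\lambda I(X)$, where $\lambda>0$. The infomediary earns
the total attention that voters pay.

Signals are designed, and consumption decisions made, before policies are
observed. Candidates choose policies without observing these moves or the
state. Voters then see the policies and their signal realizations, and vote.
The object of study is the set of pure strategy perfect Bayesian equilibria
with \emph{symmetric} policies $(a_L,a_R)=(-a,a)$, $a\geq0$.

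\subsection{Model discussion}

\paragraph{Attention cost} HLS make the following assumption. They also take
$h$ to be twice differentiable, which is not needed here.

\begin{assm}\label{assm_cost}
The function $h:[-1,1]\to\mathbb{R}_+$ is continuous, strictly convex, and
even, with $h(0)=0$.
\end{assm}

\paragraph{Participation} At the profile $(-a,a)$, candidate $R$'s policy
advantage with type $k$ is
\[
v_k=u(a,k)-u(-a,k)=2k\min\{a,t\}.
\]
The \emph{value} of a signal to type $k$, gross of the attention cost, is
\begin{equation}\label{eqn_value}
V_k(X)=\E(X+v_k)^+-v_k^+=\min\left\{\E(X+v_k)^+,\ \E(X+v_k)^-\right\},
\end{equation}
where the second equality uses $\E X=0$. Type $k$ consumes $X$ if and only if
$V_k(X)\geq\lambda I(X)$. The next assumption is Assumption 2 of HLS.

\begin{assm}\label{assm_part}
For every $a\geq0$: (i) some signal $X$ has $V_k(X)>\lambda I(X)$ for all $k$;
(ii) $V_k(\omega)<\lambda I(\omega)$ for all $k$; and (iii) in the broadcast
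case, the infomediary strictly prefers to serve all types.
\end{assm}

\section{Analysis}\label{sec_analysis}

Section~\ref{sec_signals} solves for signals given policies, and
Section~\ref{sec_policies} solves for policies.

\subsection{Optimal signals}\label{sec_signals}

\paragraph{Infomediary's problem} Fix $a\geq0$ and a segment $s$. Write
$V_s=\min_{k\in s}V_k$, and call $X$ \emph{acceptable} if
$V_s(X)\geq\lambda I(X)$. A signal is \emph{optimal} for the infomediary
exactly when it maximizes $I$ among acceptable signals. This is immediate in
the personalized case and follows from Assumption~\ref{assm_part}(iii) in the
broadcast case.

It is convenient to admit all mean-zero distributions on $[-1,1]$ as signals.
The enlarged problem will have a unique solution, with two realizations, which
is therefore also the unique solution among finite signals.

\begin{lem}\label{lem_value}
Under Assumptions~\ref{assm_cost} and~\ref{assm_part}, $I$ and $V_s$ attain
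their maxima over the acceptable signals, and they have the same maximizers.
\end{lem}

The reason is that a most valuable acceptable signal must have
$V_s=\lambda I$, since any slack could be spent on occasionally revealing the
state. A signal that drew more attention would have to be more valuable still
in order to be accepted.

\paragraph{Binary signal and strict obedience} The next lemma contains all
that is needed about the form of optimal signals.

\begin{lem}\label{lem_binary}
Under Assumptions~\ref{assm_cost} and~\ref{assm_part}, every segment has a
unique optimal signal. The one consumed by type $k$ takes two values
$-\ell_k<0<r_k$, which satisfy $r_k=\ell_{-k}$ and
\begin{equation}\label{eqn_sob}\tag{SOB}
v_k-\ell_k<0<v_k+r_k.
\end{equation}
\end{lem}

Call $-\ell_k$ a \emph{recommendation} of $L$ and $r_k$ a recommendation of
$R$. Condition \eqref{eqn_sob}, which HLS call \emph{strict obedience}, says
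that voters strictly prefer to follow both. Where the technology and the policy
matter, we write $\ell_k^{\cS}(a)$.

To prove the lemma for a single type, we pool the realizations that lead to the
same vote. In the broadcast case, we discard the realizations that sway neither
wing, and replace the rest by a symmetric binary signal of the same average
magnitude. Neither operation lowers value or destroys acceptability, and
Lemma~\ref{lem_value} forces each to leave an optimal signal unchanged.

\subsection{Equilibrium policies}\label{sec_policies}

As in HLS, the profile $(-a,a)$ arises in equilibrium if neither candidate can
raise his winning probability by a unilateral deviation, when signals are held
fixed at their optima for $(-a,a)$ and votes respond to actual policies. A
voter who is indifferent follows his recommendation.\footnote{The profitable
deviations constructed below rely only on strict preferences. Allowing other
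tie-breaking rules would therefore add no equilibrium policies.} Let
$\cE^{\cS,q}$ be the set of such $a\geq0$. \emph{Policy polarization} is
$a^{\cS,q}=\max\cE^{\cS,q}$. Because $r_k=\ell_{-k}$, the candidates' problems
are mirror images, and only candidate $R$'s needs attention.

\paragraph{Key concepts} If $R$ deviates from $(-a,a)$ to $a'$, his policy
advantage with type $k$ becomes $d_k(a')=u(a',k)-u(-a,k)$.

\begin{defn}
The deviation $a'$ \emph{attracts} type $k$ if $d_k(a')>\ell_k^{\cS}(a)$, so
that this type votes for $R$ even when $L$ is recommended. Type $k$'s
\emph{policy latitude} is
\[
\xi^{\cS}(k)=\ell_k^{\cS}(t)-kt,
\]
and type $k$ is \emph{disciplining} if $a^{\cS,q}=\xi^{\cS}(k)$.
\end{defn}

These are the definitions of HLS, extended to $\xi^b(\pm1)$. They evaluate the
centrists' personalized signal at $a=0$ rather than $a=t$, which makes no
difference since $v_0=0$ for all $a$.

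\paragraph{Equilibrium characterization} The following is HLS's main theorem,
with their conclusion $a^{\cS,q}>0$ sharpened to $a^{\cS,q}>t$.

\begin{thm}\label{thm_main}
In the baseline model, let Assumptions~\ref{assm_cost} and~\ref{assm_part}
hold. For each $\cS\in\{b,p\}$, we have $\cE^{\cS,q}=[0,a^{\cS,q}]$ and
$a^{\cS,q}>t>0$, and some type is disciplining. Specifically,
\begin{enumerate}[(i)]
\item $a^{b,q}=\xi^b(0)$;
\item $a^{p,q}=\xi^p(0)$ if $q(0)>1/2$, and
$a^{p,q}=\min_{k\in\cK}\xi^p(k)$ if $q(0)\leq1/2$.
\end{enumerate}
\end{thm}

\paragraph{Proof sketch} The link between signals and policies is the
following test.

\begin{lem}\label{lem_threshold}
Under Assumptions~\ref{assm_cost} and~\ref{assm_part}, for every $\cS$ and $k$
we have $\xi^{\cS}(k)>t$, and type $k$ can be attracted by a deviation from
$(-a,a)$ if and only if $a>\xi^{\cS}(k)$. In that case the deviation $a'=kt$
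attracts it.
\end{lem}

For $a\geq t$, the test restates the definition of latitude, because signals no
longer vary with $a$. The substance of the lemma is that nobody can be
attracted when $a\leq t$. The optimal broadcast signal for $(-t,t)$ is
acceptable to every segment at all such profiles. By Lemma~\ref{lem_value},
the signal that a segment actually receives is at least as valuable, and a
signal that valuable must move beliefs too far for any deviation to offset.

Now if $a$ is at most the latitude named in Theorem~\ref{thm_main}, the voters
who decide the election cannot be attracted, so no deviation pays. If $a$ is
larger, then $a>t$, and the bliss point of the type in question lies between
the two platforms. Moving there attracts that type and costs no votes.

\section{Extensions}\label{sec_extension}

\paragraph{General voters and joint signal distribution} In their Online
Appendix O.1, HLS allow types $-K,\ldots,K$ with positive, symmetric population
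shares, general policy preferences on an interval $[-\bar a,\bar a]$, and
correlated signals. Define $v_k=u(a,k)-u(-a,k)$, $d_k$, and attraction as
before. The hypotheses of their general theorem imply the following.

\begin{assm}\label{assm_general}
\begin{enumerate}[(i)]
\item Each $u(\cdot,k)$ is continuous and concave with a unique peak
$t(k)\in[-\bar a,\bar a]$, where $t(\cdot)$ is odd and strictly increasing.
Moreover, $u(a,k)=u(-a,-k)$, and $u(a,k)-u(a',k)$ is nondecreasing in $k$
whenever $a>a'$.
\item At each $a\in[0,\bar a]$, the joint distribution of the optimal signals
is invariant under the mirror map $(x_k)_k\mapsto(-x_{-k})_k$. The set $\chi$
of recommendation profiles with positive probability does not depend on $a$.
\item For all $k$ and $a'$, the difference $d_k(a')-\ell_k^{\cS}(a)$ is
nondecreasing in $a$ on $[|t(k)|,\bar a]$.
\end{enumerate}
\end{assm}

Part (i) gives $v_{-k}=-v_k$ and $|v_k|\leq v_K$. The proofs of
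Lemmas~\ref{lem_value} and~\ref{lem_binary} use nothing else about
preferences, so they apply with $\pm K$ in place of $\pm1$. In particular, the
objects in parts (ii) and (iii) are well defined.

A set $\cC$ of types is \emph{influential} if, at some profile in $\chi$,
switching the votes of all its members to $R$ strictly raises his chance of
winning. Its latitude $\xi^{\cS}(\cC)$ is the largest $a\in[0,\bar a]$ at which
no single deviation attracts all its members.

\begin{prop}[HLS, Online Appendix O.1]\label{prop_general}
Under Assumptions~\ref{assm_cost}--\ref{assm_general}, the symmetric
equilibrium policies form the interval
$[0,\min_{\cC\text{ influential}}\xi^{\cS}(\cC)]$, whose right endpoint is
positive.
\end{prop}

Lemma~\ref{lem_threshold} uses the baseline preferences, so the proof in
Appendix~\ref{sec_general_proof} keeps HLS's argument against outward
deviations. It replaces their induction over types with a direct threshold
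argument. Theorem~\ref{thm_main} does not depend on this section.

\section{Related literature}\label{sec_literature}

The argument draws on work in three areas.

\paragraph{Rational inattention} The representation of signals by
distributions of posteriors follows Kamenica and Gentzkow (2011), and the cost
function is posterior separable in the sense of Caplin and Dean (2013). Pooling
realizations that induce the same action is a standard device; see
Mat\v{e}jka and McKay (2015) and Le Treust and Tomala (2019). So is proving
uniqueness by mixing two solutions; see, for example, Lipnowski and Ravid
(2022). Li and Hu (2020) obtain unique, binary, strictly obeyed signals for
voters who choose their own information. These devices are normally applied
when saving attention is desirable, whereas the infomediary wants more of it.
Lemma~\ref{lem_value} is what makes them available here.

\paragraph{Constrained information design} Le Treust and Tomala (2019), Doval
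and Skreta (2018), and Zhong (2018) develop concavification and multiplier
methods for design problems with constraints. The general support bounds allow
an extra posterior for each constraint, and so do not by themselves give binary
signals. The static relaxation in H\'ebert and Zhong's (2022) model of
engagement maximization has the same form as the single-type problem above.
They characterize its solutions with a multiplier and show that the consumer is
left with no surplus.

\paragraph{Electoral competition} The closest work is HLS itself, and I know of
no proof of the theorem other than theirs. The model, the theorem, and the
conclusions of Lemma~\ref{lem_binary} are due to them. Lemma~\ref{lem_value}
develops a remark in their discussion of personalized news, that a binding
participation constraint links maximal attention to maximal usefulness at that
attention level. Here the link is proved directly, over all acceptable signals
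and for both technologies. Several steps in the vote count are also theirs:
signals are constant for $a\geq t$, a voter is best courted at his bliss point,
inward deviations lose no votes, and independent signals make every type
pivotal when none is a majority. What this paper adds is the use of
Lemma~\ref{lem_value} in place of duality, the conditioning argument for
broadcast news, and the bound on beliefs behind Lemma~\ref{lem_threshold}.

\section{Concluding remarks}\label{sec_conclusion}

In the baseline model, an attention-maximizing infomediary supplies the most
valuable news that its audience will accept. This accounts for the form of that
news, and also for its strength: as long as the platforms lie between the
extreme voters' bliss points, no deviation can win a voter over against his
recommendation. The broadcast argument relies on the binary state, under which
every mean-zero distribution of posterior means on $[-1,1]$ is feasible. It
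makes no claim about HLS's extension to a continuum of states.

\appendix

\section{Proofs}\label{sec_proof}

Mixtures of signals are mixtures of their distributions, so $I$ and each $V_k$
are affine and weakly continuous. Write $\pm m$ for the signal that equals $m$
or $-m$ with equal probability. By \eqref{eqn_value}, $V_k(X)>0$ if and only if
$X+v_k$ takes both signs with positive probability, and
\begin{equation}\label{eqn_pm}
V_k(\pm m)=(m-|v_k|)/2\quad\text{whenever }m\geq|v_k|.
\end{equation}

\subsection{Proofs for Section~\ref{sec_signals}}

\paragraph{Proof of Lemma~\ref{lem_value}} The acceptable signals form a
nonempty, convex, weakly compact set. On this set, let $X$ be any maximizer of
$I$ and $Y$ any maximizer of $V_s$.

Assumption~\ref{assm_part}(i) implies $|v_k|<1$, so on $(-1,1)$ the function
$x\mapsto(x+v_k)^+$ lies strictly below its chord over $[-1,1]$.
Assumption~\ref{assm_part}(ii) implies $\Pr(|Y|<1)>0$. Hence
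$V_k(Y)<V_k(\omega)$ for every $k$. If $V_s(Y)>\lambda I(Y)$, then mixing $Y$
with a small weight on $\omega$ would keep it acceptable and raise $V_s$.
Therefore $V_s(Y)=\lambda I(Y)$, and
\[
V_s(X)\geq\lambda I(X)\geq\lambda I(Y)=V_s(Y)\geq V_s(X).
\]
Equality holds throughout, so $X$ maximizes $V_s$ and $Y$ maximizes $I$. \qed

\paragraph{Proof of Lemma~\ref{lem_binary}} Let $X$ be optimal. By
Lemma~\ref{lem_value} and Assumption~\ref{assm_part}(i), $V_s(X)>0$.

\medskip\noindent\emph{Personalized case, $s=\{k\}$.} Let $Y$ be the
conditional expectation of $X$ given whether or not $X+v_k>0$. Then
$V_k(Y)=V_k(X)$, and $I(Y)\leq I(X)$ by Jensen's inequality. So $Y$ is
acceptable and maximizes $V_k$, and Lemma~\ref{lem_value} gives $I(Y)=I(X)$.
Since $h$ is strictly convex, $X=Y$.

\medskip\noindent\emph{Broadcast case, $s=\cK$.} Since
$V_{-1}(X)+V_1(X)=\E(|X|-v_1)^+$, the event $A=\{|X|>v_1\}$ has probability
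$\pi>0$. Let $m=\E[\,|X|\mid A]>v_1$ and $Y=\pm m$. By \eqref{eqn_pm} and
Jensen's inequality,
\[
\pi V_s(Y)=\frac{V_{-1}(X)+V_1(X)}{2}\geq V_s(X)\geq\lambda I(X)
\geq\pi\lambda\,\E[h(|X|)\mid A]\geq\pi\lambda I(Y).
\]
Thus $Y$ is acceptable, and Lemma~\ref{lem_value} gives
$V_s(X)\geq V_s(Y)>0$. The display then forces $\pi=1$ and $V_s(Y)=V_s(X)$. By
Lemma~\ref{lem_value} again, $I(Y)=I(X)$. Since $h$ is strictly convex,
$|X|=m$.

\medskip
In both cases $X$ takes at most two values. Since $V_s(X)>0$ and $\E X=0$, it
takes exactly two, which have opposite signs and satisfy \eqref{eqn_sob}. An
even mixture of two optimal signals is optimal, hence two-valued. The two
signals therefore share their support, and having mean zero, they coincide.
Finally, $X\mapsto-X$ preserves $I$ and exchanges $V_k$ with $V_{-k}$, so
uniqueness gives $r_k=\ell_{-k}$. \qed

\subsection{Proofs for Section~\ref{sec_policies}}

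\paragraph{Proof of Lemma~\ref{lem_threshold}} The maximum of $d_k$ is
$d_k(kt)=|a+kt|$. So type $k$ can be attracted, and is then attracted by $kt$,
if and only if $|a+kt|>\ell_k^{\cS}(a)$. For $a\geq t$, the infomediary's
problem is the same as at $a=t$, and this condition reads $a>\xi^{\cS}(k)$. It
now suffices to prove
\begin{equation}\label{eqn_bound}
\ell_k^{\cS}(a)>|a+kt|\quad\text{for }0\leq a\leq t.
\end{equation}
Indeed, \eqref{eqn_bound} at $a=t$ says that $\xi^{\cS}(k)>t$, so both sides of
the claimed equivalence are then false on $[0,t]$.

Let $\pm m$ be the optimal broadcast signal for $(-t,t)$. By \eqref{eqn_sob},
$m>2t$. Fix $a\leq t$, so that $v_k=2ka$. By \eqref{eqn_pm}, lowering the
policy from $t$ to $a$ does not lower any $V_k(\pm m)$, so $\pm m$ is
acceptable to every segment at $a$.

In the broadcast case, optimality gives $h(\ell_k)\geq h(m)$. As $h$ is
strictly increasing on $[0,1]$, we get $\ell_k\geq m>2t\geq|a+kt|$.

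In the personalized case, type $k$'s optimal signal $X$ satisfies
$V_k(X)\leq\ell_k-v_k^+$. For if $v_k\geq0$, then
$V_k(X)=\E(X+v_k)^-\leq\ell_k-v_k$, and if $v_k<0$, then
$V_k(X)\leq\E X^+=\E X^-\leq\ell_k$. Since $V_k(X)\geq V_k(\pm m)$ by
Lemma~\ref{lem_value},
\[
\ell_k\ \geq\ v_k^++\frac{m-|v_k|}{2}\ =\ \frac{m+v_k}{2}\ >\ t+ka\
\geq\ |a+kt|.
\]
This proves \eqref{eqn_bound}. \qed

\paragraph{Proof of Theorem~\ref{thm_main}} By \eqref{eqn_sob}, all voters
follow their recommendations at $(-a,a)$. All latitudes exceed $t$ by
Lemma~\ref{lem_threshold}. We use that lemma to show that $R$ has a profitable
deviation exactly when $a$ exceeds the latitude named in the theorem.

\medskip\noindent\emph{Broadcast case.} At $(-a,a)$, candidate $R$ wins exactly
when he is recommended. If $a\leq\xi^b(0)$, then also
$a<\xi^b(-1)=\xi^b(0)+t$. So after any deviation, types $0$ and $-1$, a strict
majority, still follow a recommendation of $L$. If $a>\xi^b(0)$, then
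$d_0(0)=d_1(0)=a>\ell^b_0(a)=\ell^b_1(a)$. The deviation to $0$ attracts types
$0$ and $1$ and wins for sure.

\medskip\noindent\emph{Personalized case, $q(0)>1/2$.} Centrists alone decide
the election. A deviation therefore pays exactly when it attracts them, which
is possible exactly when $a>\xi^p(0)$.

\medskip\noindent\emph{Personalized case, $q(0)\leq1/2$.} If
$a\leq\min_k\xi^p(k)$, no deviation gains a vote in any realization. Suppose
instead that $a>\xi^p(k)$ for some $k$. The deviation to $kt$ attracts type
$k$, and $kt\in[-a,a]$ because $a>t$. By the concavity of $u(\cdot,j)$ and
\eqref{eqn_sob},
\[
d_j(kt)\geq\min\{0,v_j\}>-r_j\quad\text{for every type }j,
\]
so $R$ loses no vote in any realization. It remains to find a realization in
which he does strictly better.

By Assumption~\ref{assm_part}(ii), no optimal signal is fully revealing, so
$\min\{r_j,r_{-j}\}=\min\{r_j,\ell_j\}<1$ for all $j$. Hence at least two types
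have $r_j<1$. Choose one, $j$, other than $k$, and let $i$ be the third type.
By \eqref{eqn_bayes} with $\omega=-1$ and conditional independence, there is a
positive probability that $R$ is recommended to type $j$ alone. In that event,
the deviation strictly raises his vote share, from $q(j)\leq1/2$ to at least
$q(j)+q(k)=1-q(i)\geq1/2$. A loss becomes a tie or a win, and a tie becomes a
win. \qed

\section{Proof for the general model}\label{sec_general_proof}

\paragraph{Proof of Proposition~\ref{prop_general}} We suppress $\cS$, and call
a deviation \emph{inward} if $a'\in[-a,a]$.

\medskip\noindent\emph{Step 1: $\ell_k(a)$ is continuous.} Let $a_n\to a$, and
let $X$ be a weak limit point of a segment's optimal signals at $a_n$. Then $X$
is acceptable at $a$. Mix the optimal signal at $a$ with weight
$\varepsilon>0$ on the signal in Assumption~\ref{assm_part}(i). The mixture has
slack at $a$, so it is acceptable at $a_n$ for large $n$, and its attention is
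at most $I(X)$. Letting $\varepsilon\to0$ shows that $X$ is the optimal signal
at $a$. The optimal signals thus converge weakly, and as they and their limit
are two-valued, so do their values.

\medskip\noindent\emph{Step 2: a deviation pays exactly when it is inward and
attracts an influential set.} For an inward deviation,
$d_k(a')\geq\min\{0,v_k\}>-r_k$. No vote is lost, so the deviation pays exactly
when it attracts an influential set. If $|a'|>a$, symmetry and concavity give
\[
d_k(a')+d_{-k}(a')=u(a',k)+u(-a',k)-u(a,k)-u(-a,k)\leq0.
\]
So if type $k$ votes for $R$ at some profile of realizations, type $-k$ votes
for $L$ at the mirror profile. Candidate $R$'s vote shares at the two profiles
sum to at most one, and hence so do his chances of winning. Without the
deviation they sum to exactly one. By Assumption~\ref{assm_general}(ii), the
deviation does not pay.

\medskip\noindent\emph{Step 3: for nonempty $\cC$, an inward deviation
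attracting $\cC$ exists exactly when $a>\xi(\cC)$.} Let
$\tau=\max_{k\in\cC}|t(k)|$. Two facts are needed. First, if a deviation
attracts $\cC$, so does its projection onto $[-\tau,\tau]$. Second, no inward
deviation attracts $\cC$ when $a\leq\tau$. Indeed, a member with $|t(k)|=\tau$
has monotone utility on $[-a,a]$, so $d_k(a')\leq\max\{0,v_k\}<\ell_k$.

The set of $a$ at which nothing attracts $\cC$ contains $\tau$ by these two
facts, and it is closed by Step 1. So $\xi(\cC)$ exists and is at least $\tau$.
If $a>\xi(\cC)$, some deviation attracts $\cC$, and its projection is inward.
Conversely, if an inward deviation attracts $\cC$ at $a$, then $a>\tau$. By
Assumption~\ref{assm_general}(iii), the same deviation attracts $\cC$ at every
larger policy, so $a>\xi(\cC)$.

\medskip
The set of all types is influential, so Steps 2 and 3 give the stated interval.
If $\cC\neq\{0\}$, then $\xi(\cC)\geq\tau>0$. Finally, $\xi(\{0\})>0$, because
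as $a\to0$ we have $\max_{a'}d_0(a')=u(0,0)-u(-a,0)\to0$ while
$\ell_0(a)\to\ell_0(0)>0$. \qed

\end{document}
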